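# A Short Proof for Learning Mixtures of Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hopcroft, Kleinberg and Sandler proved that mixtures of symmetric unimodal product distributions can be clustered under a separation that depends neither on the dimension nor on any moments. We give a short, complete proof of both cases of their theorem. The algorithm looks for $k$ sizeable groups of sample points such that each pair of groups is separated, with a margin, by a weighted vote of the coordinates or by a single coordinate. The analysis consists of two lemmas and the pigeonhole principle. It also gives a smaller error, a smaller sample and, in the second case, a weaker separation requirement.

## 1. Introduction

A mixture consists of distributions $\boldsymbol D_1,\dots,\boldsymbol D_k$ on $\mathbb R^d$ and weights $w_1,\dots,w_k$. Each sample point independently chooses an index $i$ with probability $w_i$ and is then drawn from $\boldsymbol D_i$. We see only the points, and want to recover most of the indices up to a relabeling.

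The early guarantees for this problem concerned Gaussians and other light-tailed distributions [4, 11]. Dasgupta, Hopcroft, Kleinberg and Sandler [3] showed that for symmetric unimodal components with independent coordinates, no moments are needed. They estimate the centers by medians and show that nearest-center classification in $L_1$ tolerates the estimation error. They then validate each candidate by comparing clusterings on two random halves of the coordinates. Centers that differ mainly in a few coordinates require a separate recursive preprocessing algorithm.

The closest later work is by Chaudhuri and Rao [2]. They obtain polynomial running time by embedding the data in a Hamming cube and applying a clustering algorithm for binary product mixtures. Other work on heavy tails makes different assumptions, such as bounded covariance [7] or a slowly decaying characteristic function [8].

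**The Present Work.** We reprove the main theorem of [3], Theorem 3.7 there, without estimating centers, splitting the coordinates or preprocessing. No spectral argument is needed either. As in [3], the running time is exponential in $d$ and $k$.

We use two textbook inequalities. The first is the Chernoff bound $\Pr[Z\le \mathbf E Z/2]\le e^{-\mathbf EZ/8}$ for binomial $Z$. The second is the Dvoretzky–Kiefer–Wolfowitz inequality [9]: if $F_m$ is the empirical distribution function of $m$ independent draws from a distribution function $F$ on $\mathbb R$, then

$$\Pr\Big[\sup_t|F_m(t)-F(t)|>u\Big]\le 2e^{-2mu^2}\qquad(u>0). \tag{1}$$

**Notation.** Vectors are bold. The indices $i,j$ refer to components and $\ell$ to coordinates. The sample $\mathcal S$ has $n$ points, and $\mathcal C_i$ is the set of those drawn from $\boldsymbol D_i$. Probability and expectation under $\boldsymbol D_i$ are written $\Pr_i$ and $\mathbf E_i$.

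We assume $k\ge2$, $0<\delta<1$ and $0<\varepsilon\le w_{\min}=\min_i w_i$. The last assumption loses nothing: the theorem of [3] allows an error fraction $\varepsilon/w_{\min}$, so it is vacuous for larger $\varepsilon$.

**Separation Conditions.** The following classes are those of [3].

**Definition 1.** *A distribution with center $\boldsymbol\mu$ belongs to $\mathcal F_0(R)$ if its coordinates are independent, each $x_\ell$ has a density that is symmetric about $\mu_\ell$ and non-increasing away from it, and $\Pr[|x_\ell-\mu_\ell|\le R]\ge 1/2$. It belongs to $\mathcal F_1(R)$ if in addition, as in equation (4) of [3],*

$$\Pr[|x_\ell-\mu_\ell|\ge uR]\le \frac1{2u}\qquad\text{for all }\ell\text{ and all }u\ge1. \tag{2}$$

Let $\boldsymbol\mu_i$ be the center of $\boldsymbol D_i$. We assume throughout that one of the following holds.

- **(a)** All components are in $\mathcal F_0(R)$, and for all $i\ne j$,
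$$\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2\ge 60R\sqrt{k/\varepsilon}\qquad\text{and}\qquad\frac{\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2}{\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_\infty}\ge 60\sqrt{k/\varepsilon}.$$
- **(b)** All components are in $\mathcal F_1(R)$, and for all $i\neq j$,
$$\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2\ge 3000\,Rk^{5/2}/\varepsilon^{3/2}.$$

Condition (a) is the first hypothesis of [3, Theorem 3.7] with an explicit constant. Condition (b) is weaker than the second, which asks for separation $\Omega(Rk^{5/2}\sqrt{\log k}/\varepsilon^2)$.

**Overview of Results.** Theorem 3.2 states that, with probability at least $1-\delta$, our algorithm misclassifies at most an $\varepsilon$ fraction of a sample of any size $n\ge n_0$, where

$$n_0=\Big\lceil 2dk+\frac{2k^2}{\varepsilon}\Lambda\Big\rceil,\qquad \Lambda=\ln\frac{2(d+k+1)}{\delta}.$$

The theorem of [3] has error $\varepsilon/w_{\min}$ and displays the sample size as $\tilde\Omega(dk/w_{\min})$. Under (a), the ratio of norms is at most $\sqrt d$, so $k/\varepsilon\le d$ and $n_0=\tilde O(dk)$.

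Under (b), a term polynomial in $1/\varepsilon$ is unavoidable (Section 4), and the display in [3] suppresses it. The introduction of [3] allows such a dependence, and the proof of its Lemma 3.6 uses at least order $dk\log(dk/\delta)/(\varepsilon w_{\min})$ points. This dominates $n_0$, since $1/w_{\min}\ge k$.

The proof uses a family of real functions that we call tests. Any two components are far apart on some test (Lemma 2.1). On the other hand, every test takes nearly the same value on most sample points of any one component (Lemma 3.1). So if $k$ sizeable groups are pairwise separated by tests, no component can be the main contributor to two of them. As there are only $k$ components, the groups and the components must match.

Several ingredients come from earlier work. Exhaustive search on a subsample, the distinction between large and small coordinate gaps, and the bound on the mass between two centers appear in [3]. Turning heavy-tailed coordinates into bits is the idea of [2]. Our regularity property is a form of the resilience of Steinhardt, Charikar and Valiant [10], who also combine it with a pigeonhole argument. Proving such a property by a union bound over subsets is standard in robust statistics [6]. Clustering by margins is studied in [12, 1], and selection by pairwise tests is classical [5].

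## 2. Separating two known components

Set

$$\gamma=\frac{\varepsilon}{2k^2},\qquad \alpha=2\sqrt{k/\varepsilon},\qquad \beta=\frac4\gamma .$$

**Definition 2.** *A* vote *is a function*

$$f(\mathbf x)=b+\frac1\alpha\sum_{\ell=1}^d a_\ell\,\mathbf 1[x_\ell\le t_\ell],$$

*where $b,t_1,\dots,t_d$ are real, $\|\mathbf a\|_2\le1$, and each $a_\ell$ is an integer multiple of $1/d$. Its* level *on component $i$ is $c_i(f)=\mathbf E_i f$.*

*A* probe *is a function $f(\mathbf x)=b\pm x_\ell/(\beta R)$ with $b$ real. Its level on component $i$ is $c_i(f)=f(\boldsymbol\mu_i)$.*

*If (b) holds, a* test *is a vote or a probe. Otherwise a test is a vote.*

Negating a test, or adding a constant to it, gives another test and changes its levels in the same way.

**Lemma 2.1.** *For any $i\ne j$ there is a test $f$ with $c_i(f)>3$ and $c_j(f)<-3$.*

*Proof.* It suffices to find a test whose two levels differ by more than $6$. Let $\boldsymbol\Delta=\boldsymbol\mu_i-\boldsymbol\mu_j$ and $M=\max(R,\|\boldsymbol\Delta\|_\infty)$. If (b) holds and $\|\boldsymbol\Delta\|_\infty>6\beta R$, use a probe on a coordinate with $|\Delta_\ell|>6\beta R$. In all other cases

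$$\|\boldsymbol\Delta\|_2\ge 30\alpha M. \tag{3}$$

Indeed, (3) restates (a), while under (b) we now have $30\alpha M\le180\alpha\beta R=2880Rk^{5/2}/\varepsilon^{3/2}$.

Choose the thresholds $t_\ell=\mu_{j\ell}$, and put

$$g_\ell=\Pr_i[x_\ell\le t_\ell]-\Pr_j[x_\ell\le t_\ell]=\Pr_i[x_\ell\le\mu_{j\ell}]-\tfrac12 .$$

By symmetry, $|g_\ell|=h(|\Delta_\ell|)$, where $h(u)=\Pr_i[0\le x_\ell-\mu_{i\ell}\le u]$. The density is non-increasing to the right of the center, so $h$ is concave. Also $h(0)=0$ and $h(M)\ge1/4$. Hence $|g_\ell|\ge|\Delta_\ell|/(4M)$, and (3) gives $\|\mathbf g\|_2>7\alpha$.

Obtain $\mathbf a$ from $\mathbf g/\|\mathbf g\|_2$ by rounding each entry toward zero to a multiple of $1/d$. The resulting vote satisfies

$$\alpha\big(c_i(f)-c_j(f)\big)=\langle\mathbf a,\mathbf g\rangle\ge\|\mathbf g\|_2-\|\mathbf g\|_1/d>7\alpha-1\ge6\alpha.\qquad\blacksquare$$

## 3. Algorithm for unknown components

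A *table* is a family of functions $f_{ij}=-f_{ji}$, indexed by distinct $i,j\in\{1,\dots,k\}$. A point $\mathbf x$ *supports* $i$ if $f_{ij}(\mathbf x)>2$ for every $j\ne i$.

**Algorithm 1**

*Input:* A sample $\mathcal S$ of size $n\ge n_0$, and $k,\varepsilon,\delta,R$.

*Output:* A clustering $(\tilde{\mathcal C}_1,\dots,\tilde{\mathcal C}_k)$ of $\mathcal S$.

*Description:*

1. Let $\mathcal S_0$ be the first $n_0$ points. Call a table *acceptable* if each $i$ is supported by at least $k\gamma n_0$ points of $\mathcal S_0$.
2. Search for an acceptable table of votes. If there is none, search for an acceptable table of votes and probes. If there is still none, fail.
3. Put $\mathbf x\in\mathcal S$ in $\tilde{\mathcal C}_i$ if $f_{ij}(\mathbf x)>0$ for all $j\neq i$. At most one $i$ qualifies. If none does, assign $\mathbf x$ arbitrarily.

The algorithm is not told which of (a) and (b) holds, and it uses $R$ only in the second search.

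### 3.1. Analysis of the algorithm

**Definition 3.** *A sample of size $n$ is* regular *if for every $i$:*

1. *$|\mathcal C_i|\ge 2k\gamma n$;*
2. *for every test $f$, fewer than $\gamma n$ points of $\mathcal C_i$ satisfy $f(\mathbf x)>c_i(f)+1$.*

Applying the second property to $-f$ gives the same bound for the points with $f(\mathbf x)<c_i(f)-1$. The property covers all tests at once, including those chosen after seeing the sample.

**Lemma 3.1.** *A sample of size $n\ge n_0$ is regular with probability at least $1-\delta/2$.*

*Proof.* Our parameters satisfy

$$e/\gamma\le e^{\alpha^2/2}\qquad\text{and}\qquad\gamma n\ge 4d/\alpha^2+\Lambda. \tag{4}$$

The first holds because $e/\gamma\le(ek/\varepsilon)^2\le e^{2k/\varepsilon}$, and it implies $\alpha^2\ge2$. The second follows from the definition of $n_0$.

Each $|\mathcal C_i|$ has mean at least $\varepsilon n\ge4k\gamma n$. By the Chernoff bound, property 1 fails with probability at most $ke^{-\varepsilon n/8}\le ke^{-\gamma n}\le ke^{-\Lambda}$.

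For property 2, condition on the component index of every point, and let $m=\lceil\gamma n\rceil$. If the property fails, there are a set $U$ of $m$ points from one component $i$ and a test $f$ such that $f>c_i(f)+1$ throughout $U$. There are at most $\binom nm\le(e/\gamma)^m$ choices for the positions of $U$ in the sample. Fix one of them.

If $f$ is a probe, then for some $\ell$ all points of $U$ satisfy $|x_\ell-\mu_{i\ell}|>\beta R$. Probes are tests only under (b), so by (2) this event has probability at most $d(\gamma/8)^m$.

If $f$ is a vote, consider

$$K_\ell=\sup_t\Big|\frac1m\sum_{\mathbf x\in U}\mathbf 1[x_\ell\le t]-\Pr_i[x_\ell\le t]\Big|.$$

Averaging $f-c_i(f)>1$ over $U$ and applying Cauchy–Schwarz gives

$$\alpha<\sum_\ell|a_\ell|K_\ell\le\Big(\sum_\ell K_\ell^2\Big)^{1/2}.$$

The right side does not depend on $f$. The $K_\ell$ are independent because $\boldsymbol D_i$ is a product distribution, and by (1),

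$$\mathbf E\,e^{mK_\ell^2}=1+\int_0^\infty e^u\Pr[mK_\ell^2>u]\,du\le1+\int_0^\infty2e^{-u}\,du=3 .$$

Markov's inequality now gives $\Pr[\sum_\ell K_\ell^2>\alpha^2]\le3^de^{-m\alpha^2}$.

Summing over $U$, and using (4) and $e^2<8$, we see that property 2 fails with probability at most

$$(e/\gamma)^m\Big(d(\gamma/8)^m+3^de^{-m\alpha^2}\Big)\le de^{-m}+e^{2d-m\alpha^2/2}\le(d+1)e^{-\Lambda}.$$

The total failure probability is at most $(d+k+1)e^{-\Lambda}=\delta/2$. ∎

*Remark.* Inequality (1) is only a convenience. Hoeffding's inequality at $2m$ fixed quantiles gives (1) with $2m$ in place of the leading $2$. That weaker bound costs only a logarithmic factor in $n_0$.

**Theorem 3.2.** *Suppose that (a) or (b) holds and that $n\ge n_0$. With probability at least $1-\delta$, Algorithm 1 classifies all but at most $\varepsilon n$ points correctly, up to a permutation of the labels. It uses $(dn_0)^{O(dk^2)}+O(ndk^2)$ arithmetic operations.*

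*Proof.* By Lemma 3.1, both $\mathcal S_0$ and $\mathcal S$ are regular with probability at least $1-\delta$. Assume that they are.

*An acceptable table of tests exists.* Lemma 2.1 provides a table of tests with $c_i(f_{ij})>3$ for all $i\ne j$. The set $\mathcal C_i\cap\mathcal S_0$ has at least $2k\gamma n_0$ points, and for each $j\ne i$ fewer than $\gamma n_0$ of them have $f_{ij}\le2$. So at least $k\gamma n_0$ of them support $i$.

Thus step 2 returns a table. Its entries are tests, because if (b) does not hold then the table just constructed consists of votes and the first search succeeds.

*Every acceptable table of tests classifies well.* Among the supporters of $i$ in $\mathcal S_0$, at least $\gamma n_0$ come from a single component, which we call $\pi(i)$. For each $j\ne i$, regularity of $\mathcal S_0$ says that one of these points satisfies $f_{ij}(\mathbf x)\le c_{\pi(i)}(f_{ij})+1$. Since $f_{ij}(\mathbf x)>2$, we get

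$$c_{\pi(i)}(f_{ij})>1\qquad\text{for all }i\ne j. \tag{5}$$

Exchanging $i$ and $j$ gives $c_{\pi(j)}(f_{ij})<-1$. Hence $\pi(i)\ne\pi(j)$, and $\pi$ is a permutation.

By (5) and regularity of $\mathcal S$, fewer than $\gamma n$ points of $\mathcal C_{\pi(i)}$ have $f_{ij}\le0$. Summing over $i$ and $j$,

$$\sum_i|\mathcal C_{\pi(i)}\setminus\tilde{\mathcal C}_i|<k^2\gamma n<\varepsilon n .$$

*Running time.* Acceptability depends on an entry $f$ only through the subsets $\{f>2\}$ and $\{f<-2\}$ of $\mathcal S_0$. There are at most $(2d+1)^d$ vectors $\mathbf a$. For each $t_\ell$ it suffices to try $n_0+1$ values, one for each way to split $\mathcal S_0$ along that coordinate. Given these choices, or given the coordinate and sign of a probe, the two subsets change at no more than $2n_0$ values of $b$.

So it suffices to try $(dn_0)^{O(d)}$ functions for each of the $\binom k2$ pairs. Step 3 takes $O(dk^2)$ operations per point. ∎

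The search therefore takes time $\exp(\tilde O(dk^2))$, compared with $\exp(\tilde O(dk/w_{\min}))$ in [3].

### 3.2. Smaller separation between centers

The proof used the value of $\alpha$ only through (3) and (4). Taking the least value that (4) permits trades sample size for separation, with no change to the argument.

**Theorem 3.3.** *Set $\alpha=\sqrt{2\ln(e/\gamma)}=\Theta(\sqrt{\log(k/\varepsilon)})$ and*

$$n_0=\big\lceil(4d/\alpha^2+\Lambda)/\gamma\big\rceil=O\big(k^2(d+\log(k/\delta))/\varepsilon\big).$$

*Then Theorem 3.2 holds with $60\sqrt{k/\varepsilon}$ replaced by $30\alpha$ in both inequalities of (a), and with the separation in (b) replaced by $1440\,\alpha Rk^2/\varepsilon$.*

Under (a), both requirements now grow only as $\sqrt{\log(k/\varepsilon)}$. The last section of [3] asks for logarithmic dependence on the error rate, and announces without proof a result of this kind under an additional slope constraint.

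## 4. Minimal dependence on the error rate

We justify the earlier claim that under (b), and even under the larger separation of [3], the sample size cannot be polylogarithmic in $1/\varepsilon$ and $1/\delta$.

Take $d=1$ and an equal mixture of two standard Cauchy distributions whose centers are $C/\varepsilon^2$ apart, for any constant $C$. Both components belong to $\mathcal F_1(2)$. If $2\le n<1/(2\varepsilon)$, an error fraction of $\varepsilon/w_{\min}=2\varepsilon$ allows no mistakes.

An exact clustering, together with the true label of the second point, determines the label of the first. The other points and their labels are independent of the first point and its label. So any algorithm fails with probability at least the Bayes error for one point, which is $\Pr[X>C/(2\varepsilon^2)]=\Omega(\varepsilon^2)$ for standard Cauchy $X$. For $\delta=\varepsilon^3$ and small $\varepsilon$, the guarantee therefore requires $n\ge1/(2\varepsilon)$.

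## 5. Conclusions and Open Problems

The theorem of [3] follows from two facts: some test separates each pair of components, and no test splits a single component by a wide margin. Symmetry and unimodality are used only for the first fact. Independence of the coordinates and the tail bound (2) are used only for the second.

We do not know whether an acceptable table can be found in polynomial time under the conditions of Theorem 3.3. We have also not determined the best dependence on $k$ in the separation for $\mathcal F_1$.

## References

[1] S. Ben-David, T. Lu, D. Pál, and M. Sotáková. Learning low density separators. In *AISTATS*, 2009.

[2] K. Chaudhuri and S. Rao. Beyond Gaussians: Spectral methods for learning mixtures of heavy-tailed product distributions. In *COLT*, 2008.

[3] A. Dasgupta, J. Hopcroft, J. Kleinberg, and M. Sandler. On learning mixtures of heavy-tailed distributions. In *FOCS*, 2005.

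[4] S. Dasgupta. Learning mixtures of Gaussians. In *FOCS*, 1999.

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[6] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

[7] I. Diakonikolas, D. Kane, J. Lee, and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.

[8] A. Kalavasis, P. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

[9] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[10] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

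[11] S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.*, 68(4):841–860, 2004.

[12] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. In *NIPS*, 2004.
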